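# The worst-case linear rate of a Barzilai-Borwein type method for composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Liu proved that a nonmonotone Barzilai-Borwein (BB) method converges R-linearly on strongly convex sums $f+h$, where $f$ is smooth and convex and $h$ is convex. We determine its worst-case convergence factor to leading order. Let $M$ be the memory of the line search and $\gamma$ its sufficient decrease constant, assumed not to exceed the backtracking factor. Suppose that $f$ has condition number $\kappa$ and that the stepsize safeguards are inactive. For every $M\ge3$, the worst root factor of the objective error is $1-(1+o(1))\gamma/(M\kappa)$ as $\kappa\to\infty$. The lower bound holds in dimension four, for a quadratic $f$, a specially constructed $h$ and an open set of starting points. If $f$ is only convex, the construction gives factors that tend to one as the lower safeguard tends to zero, although $f+h$ stays uniformly strongly convex. When $M$ is a multiple of five, the leading constant $\gamma/M$ is also approached on open sets of group lasso problems.

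**Keywords** Barzilai-Borwein method · Nonmonotone line search · Linear convergence · Lower bound · Group lasso

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+h(x),\tag{1}$$

in which $f$ is convex with an $L$-Lipschitz gradient, and the regularizer $h:\mathbb R^n\to\mathbb R$ is convex. A standard instance is the group lasso

$$\min_{x\in\mathbb R^n}\ \frac12\|Ax-b\|^2+\tau\sum_i\|x_{[i]}\|,\tag{2}$$

where $\tau>0$ and the subvectors $x_{[i]}$ partition $x$. Groups of size one give the $\ell_2$-$\ell_1$ problem.

Many solvers combine the BB stepsize [2] with the nonmonotone line search of Grippo, Lampariello and Lucidi [7]. Among them are the spectral projected gradient method [3], SpaRSA [15], and the method of Huang and Liu [9], which solves one proximal subproblem per iteration. R-linear convergence under quadratic growth was proved in [8] for SpaRSA and in [9] for the last method. See [1] for Hilbert spaces and [10] for related monotone methods. These are upper estimates. The proof in [9] guarantees, for every $M$ iterations, a relative reduction of the error of order at most $\alpha_{\min}^2\eta/(\alpha_{\max}L^2)$. Here $\alpha_{\min}$ and $\alpha_{\max}$ are the safeguards and $\eta$ is the growth constant.

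Sharp results are available when there is neither a regularizer nor a line search. On a strictly convex quadratic the BB method converges [13], and does so R-linearly [6]. Yang and Yuan [16] recently proved that the root factor of its objective error is at most $((\kappa-1)/(\kappa+1))^2\approx1-4/\kappa$, where $\kappa$ is the condition number. Special starting points attain this value [12]. On open sets of quadratics and starting points, Li, Jiang and Hong [11] ruled out superlinear convergence, with gradient root factors between $10^{-6}$ and $0.61$. Without a line search, the BB iteration can cycle under bound constraints [5] or on nonquadratic functions [4]. None of these results determines the rate of the globalized method on (1).

We find this rate to leading order for the method of [9]. Let $\mu\ge0$ be a strong convexity modulus of $f$, and put $\sigma=\max\{\mu,\alpha_{\min}\}$.

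- Suppose that $\gamma$ is at most the backtracking factor and that $\alpha_{\min}\le L\le\alpha_{\max}$. Then every $M$ iterations reduce the error bound by the fraction $\gamma\mu/L$. Under quadratic growth they reduce it by $(1-o(1))\gamma\sigma/L$ as $\sigma/\eta\to0$ (Theorem 1).
- For every $M\ge3$, the constant in these estimates cannot be improved as $\sigma/L\to0$ (Theorem 2). The examples use the actual BB stepsizes, accept every unit step, and keep their slow rate forever.
- For $M\ge5$, the lower bound with $\sigma=\mu$ holds on open sets of problems (2), with $5\lfloor M/5\rfloor$ in place of $M$ (Theorem 3).

For the values $M=5$ and $\gamma=0.01$ used in [9], and with inactive safeguards, the worst factor on (2) is therefore $1-(1+o(1))/(500\kappa)$. Asymptotically, this means 2000 times as many iterations per digit as in the worst unregularized case of [16].

Two ideas come from earlier work. We prescribe iterates and subgradients first and build the function afterwards, as in convex interpolation [14]. We obtain open sets from attracting cycles of a normalized iteration, as in [11].

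Section 2 recalls the method. Section 3 proves the upper bound and the matching lower bound. Section 4 treats the group lasso, and Section 5 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean. For a symmetric matrix $H$ and $v\ne0$, we write $\mathcal R_H(v)=\langle v,Hv\rangle/\|v\|^2$. A function is $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$. The minimizer of $\phi$ is $x^*$, and $\phi^*=\phi(x^*)$.

## 2 Algorithm

For $\alpha>0$, let

$$p_\alpha(x)=\arg\min_z\Big\{\langle\nabla f(x),z-x\rangle+\frac\alpha2\|z-x\|^2+h(z)\Big\}.$$

Thus $p=p_\alpha(x)$ if and only if

$$-\nabla f(x)-\alpha(p-x)\in\partial h(p).\tag{3}$$

A step length $\lambda$ along a direction $d^k$ is acceptable if

$$\phi(x^k+\lambda d^k)\le\max_{0\le j<\min\{k,M\}}\phi(x^{k-j})-\frac\gamma2\lambda\alpha_k\|d^k\|^2.\tag{4}$$

**Algorithm 1** (Huang and Liu [9]) Choose $\rho,\gamma\in(0,1)$, an integer $M\ge1$, safeguards $0<\alpha_{\min}<\alpha_{\max}$ and a point $x^1$. Set $\alpha_1=1$. For $k=1,2,\dots$:

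1. Put $d^k=p_{\alpha_k}(x^k)-x^k$, and stop if $d^k=0$.
2. Let $\lambda_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (4), and put $x^{k+1}=x^k+\lambda_kd^k$.
3. With $s^k=x^{k+1}-x^k$, put

$$\alpha_{k+1}=\min\Big\{\alpha_{\max},\max\Big\{\alpha_{\min},\frac{\langle s^k,\nabla f(x^{k+1})-\nabla f(x^k)\rangle}{\|s^k\|^2}\Big\}\Big\}.$$

We write

$$r_k=\phi(x^k)-\phi^*,\qquad R_k=\max_{0\le j<\min\{k,M\}}r_{k-j}.$$

By (4), $R_k$ is nonincreasing. The *root factor* of a run is $\limsup_k r_k^{1/k}$. Since this is an asymptotic quantity, we use no stopping tolerance. If the method stops, the remaining errors are zero.

*Remark 1* For $\lambda=1$, condition (4) is the test that SpaRSA applies to its first trial point. All steps in our examples have $\lambda_k=1$. The lower bounds therefore hold also for SpaRSA with the same parameters and a window of $M$ function values.

## 3 Convergence analysis

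### 3.1 Upper bound

In this subsection $f$ is $\mu$-strongly convex for some $\mu\ge0$, and $\alpha_{\min}\le L\le\alpha_{\max}$. Then

$$\sigma:=\max\{\mu,\alpha_{\min}\}\le\alpha_k\le L\qquad(k\ge2).$$

We also assume that for some $\eta>0$,

$$\phi(z)\ge\phi^*+\frac\eta2\|z-x^*\|^2\qquad(z\in\mathbb R^n).\tag{5}$$

This is the growth condition of [9, Theorem 3], with the constant rescaled. It holds automatically if $\mu>0$. The first lemma collects standard estimates; compare [9, 10].

**Lemma 1** *Fix $k\ge2$, omit the index $k$, and let $\Delta=h(x)-h(x+d)-\langle\nabla f(x),d\rangle$. For all $z\in\mathbb R^n$ and $t\in[0,1]$,*

$$\phi(z)\ge\phi(x)-\Delta+\alpha\|d\|^2-\alpha\langle d,z-x\rangle+\frac\mu2\|z-x\|^2,\tag{6}$$

$$\phi(x+td)\le\phi(x)-t\Delta+\frac L2t^2\|d\|^2.\tag{7}$$

*Moreover, $\Delta\ge\alpha\|d\|^2$ and $\lambda\ge\rho\alpha/L$.*

*Proof* By (3),
$$h(z)\ge h(x+d)-\langle\nabla f(x)+\alpha d,z-x-d\rangle.$$
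Adding the strong convexity inequality for $f$ at $x$ gives (6). The choice $z=x$ gives $\Delta\ge\alpha\|d\|^2$. Inequality (7) follows from the Lipschitz continuity of $\nabla f$ and the convexity of $h$. Hence every step length not exceeding $\alpha/L$ satisfies (4). Since $\alpha\le L$, the bound on $\lambda$ follows. □

**Theorem 1** *Under the assumptions of this subsection, let $\gamma\le\rho$ and*

$$q=\frac\gamma L\max\Big\{\mu,\ \frac{\sigma}{(1+2\sqrt{\sigma/\eta})^2}\Big\}.$$

*Then for all $k\ge2$,*

$$r_{k+1}\le(1-q)R_k\qquad\text{and}\qquad r_k\le(1-q)^{(k-2)/M}r_1.$$

*Proof* Omit the index $k$, and put

$$\delta=R_k-r_{k+1},\qquad T=\tfrac12\lambda\alpha\|d\|^2,\qquad u=\lambda L/\alpha.$$

Lemma 1 gives $u\ge\rho\ge\gamma$. By (4) and (7),

$$\delta\ge\gamma T,\qquad \delta\ge R-r+\lambda\Delta-uT\ge(2-u)T.\tag{8}$$

We claim that

$$T\le u\delta/\gamma,\qquad \delta+(u-1)T\le u\delta/\gamma.\tag{9}$$

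If $u\ge1$, both inequalities follow from $T\le\delta/\gamma$ and $\gamma<1$. If $u<1$, both left-hand sides are at most $\delta$ by (8), and $\delta\le u\delta/\gamma$. This proves (9).

Put $X=L\delta/\gamma$. Dividing (9) by $\lambda=u\alpha/L$ gives

$$\alpha^2\|d\|^2\le2X,\qquad \frac{\delta+(u-1)T}{\lambda}\le\frac X\alpha.\tag{10}$$

Let $G=\alpha\langle d,x^*-x\rangle-\frac\mu2\|x^*-x\|^2$. By (6), $\Delta\ge r+\alpha\|d\|^2-G$. Insert this in (8) and use $R-r+\lambda r\ge\lambda R$. We obtain $\delta\ge\lambda R+(2-u)T-\lambda G$, so (10) yields

$$R\le\frac X\alpha-\frac\alpha2\|d\|^2+G.\tag{11}$$

If $\mu>0$, then $G\le\alpha^2\|d\|^2/(2\mu)$. Since $\alpha\ge\mu$, (10) and (11) give

$$R\le\frac X\alpha+X\Big(\frac1\mu-\frac1\alpha\Big)=\frac X\mu.$$

In all cases, (5) and (10) give $G\le2\sqrt{XR/\eta}$. Thus $R\le X/\sigma+2\sqrt{XR/\eta}$, which implies

$$\sqrt R\le\sqrt X\,(\sigma^{-1/2}+2\eta^{-1/2}).$$

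The two estimates together give $\delta\ge qR$, which is the first assertion. Since $R_k$ is nonincreasing and $R_2=r_1$, induction gives $r_k\le(1-q)^ir_1$ for $2+(i-1)M<k\le2+iM$ and $i\ge1$. This proves the second assertion. □

### 3.2 Lower bound

Theorem 1 counts only one decrease in every $M$ iterations, and only the amount demanded by (4) at $\alpha_k=\sigma$. We construct runs that gain no more than this. For $M-1$ steps the iterates approach the solution. The last of these steps lies in the flattest eigenspace of $f$, so the next BB value is $\sigma$. The following step then returns almost to the level at which the cycle began.

Call finitely many pairs of vectors $(v_j,w_j)$ *separated* if

$$\langle w_j,v_j\rangle>0,\qquad \langle w_j,v_i\rangle<\sqrt{\langle w_i,v_i\rangle\langle w_j,v_j\rangle}\quad(i\ne j).\tag{12}$$

This is an open condition. It will allow us to realize $w_j$ as a subgradient at $v_j$ of a convex function that is positively homogeneous of degree two.

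Write the points of $\mathbb R^4$ as $(y,z,z')$ with $y\in\mathbb R^2$, and define

$$\Pi(y,z,z')=(0,z,z'),\qquad U(y,z,z')=(-y,z',z).$$

The map $U$ is orthogonal, commutes with $\Pi$, and satisfies $U^2=I$. Given $v_1,\dots,v_M$, extend the sequence to all integers by $v_{j+M}=Uv_j$. Provided that consecutive points are distinct, put

$$a_j=\mathcal R_\Pi(v_j-v_{j-1}),\qquad w_{j+1}=-\Pi v_j-a_j(v_{j+1}-v_j),\qquad E_j=\tfrac12\langle\Pi v_j+w_j,v_j\rangle.$$

These are the BB values, subgradients and objective values of a limiting cycle with $\sigma=0$.

**Lemma 2** *Let $M\ge3$ and $\gamma,\varepsilon\in(0,1)$. The points $v_1,\dots,v_M$ can be chosen so that*

(i) *$a_M=0$ and $a_1>1/(1+\varepsilon)$;*

(ii) *the pairs $(v_j,w_j)$, $1\le j\le2M$, are separated;*

(iii) *$E_{j+1}+\frac\gamma2a_j\|v_{j+1}-v_j\|^2<E_1$ for $1\le j<M$, and $\frac12\|v_{M+1}-v_M\|^2<(1+\frac\varepsilon2)E_1$.*

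*Proof* We use three parameters, chosen in this order: $t>0$ small, $Z$ large, and $\zeta>0$ small. Let $n_j=(1,2^j)\in\mathbb R^2$ and $m_j=t^{3^j}$. Define

$$\hat a_1=\hat a_2=1,\qquad \hat a_{j+1}=m_j^2\quad(2\le j\le M-2),$$

$$\ell_1=1,\qquad \ell_{j+1}=t\,\hat a_j\ell_j\quad(1\le j<M).$$

For $1\le j\le M$, take $v_j=(y_j,z_j,-\zeta)$, where $y_j=\ell_jn_j$ and

$$z_1=Z,\qquad z_j=m_j\|y_j\|\quad(2\le j\le M-2),\qquad z_{M-1}=z_M=t\ell_M.$$

Consecutive points are distinct, and $a_M=0$. The definitions give

$$w_{j+1}=\big(a_j(y_j-y_{j+1}),\ -(1-a_j)z_j-a_jz_{j+1},\ \zeta\big)\quad(1\le j<M),\tag{13}$$

$$w_1=(0,\zeta,-z_M).\tag{14}$$

Since $w_{j+M}=Uw_j$, it suffices to verify (12) for $1\le j\le M$.

*Choice of $t$.* Set $\zeta=0$. Let $\bar w_2,\dots,\bar w_M$ be given by (13) with $a_1$ and $a_2$ replaced by $1$. These vectors and $v_2,\dots,v_M$ depend only on $t$.

As $t\to0$, we have $\ell_{j+1}/\ell_j\to0$. For $2\le j\le M-2$ we also have $z_{j+1}/z_j\to0$, and hence $a_{j+1}/\hat a_{j+1}\to1$. Furthermore, $z_2\to0$ and $z_j=o(\hat a_j\ell_j)$ for $2\le j<M$. Indeed, for $j\le M-2$ this follows from $m_2\to0$ and $m_j=m_{j-1}^3$, while $z_{M-1}=t^2\hat a_{M-1}\ell_{M-1}$. Consequently, for $2\le j\le M$,

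$$v_j=\ell_j\big((n_j,0,0)+o(1)\big),\qquad \bar w_j=t^{-1}\ell_j\big((n_{j-1},0,0)+o(1)\big).$$

It follows that

$$\langle\bar w_j,v_i\rangle=t^{-1}\ell_i\ell_j\big(1+2^{i+j-1}+o(1)\big)\qquad(2\le i,j\le M).$$

For $i\ne j$ we have $(1+2^{i+j-1})^2<(1+2^{2i-1})(1+2^{2j-1})$. We can therefore fix $t<1/2$ so that the pairs $(v_j,\bar w_j)$, $2\le j\le M$, are separated and $z_2\ge\dots\ge z_M$.

*Choice of $Z$.* Keep $\zeta=0$ and let $Z\to\infty$. Then $1-a_1$ and $1-a_2$ are $O(Z^{-2})$, so $w_j\to\bar w_j$ for $2\le j\le M$. Thus (i) holds for large $Z$, and so does (12) for $2\le i,j\le M$.

Let $2\le j\le M$. The $z$-entry of $w_j$ is at most $-z_M<0$, so $\langle w_j,v_1\rangle\to-\infty$. Both $y_{j-1}-y_j$ and $y_i$ have positive entries, and hence

$$\langle w_j,Uv_i\rangle=-a_{j-1}\langle y_{j-1}-y_j,y_i\rangle<0\qquad(1\le i\le M).$$

Finally, $E_1=Z^2/2$, and both $\|v_2-v_1\|^2$ and $\|v_{M+1}-v_M\|^2$ are asymptotic to $Z^2$. The other steps and $E_2,\dots,E_M$ stay bounded. Since $\gamma<1$, (iii) holds for large $Z$. Fix $Z$ so that all these strict inequalities hold, including $\langle w_j,v_1\rangle<0$ for $2\le j\le M$.

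*Choice of $\zeta$.* The preceding strict inequalities persist for small $\zeta>0$. By (14), for $1\le i\le M$,

$$\langle w_1,v_i\rangle=\zeta(z_i+z_M),\qquad \langle w_1,Uv_i\rangle=-\zeta^2-z_Mz_i<0.$$

In particular, $\langle w_1,v_1\rangle>0$. The only remaining cases of (12) are $j=1$ and $2\le i\le M$. There the left-hand side is $O(\zeta)$, whereas the right-hand side is at least a positive multiple of $\sqrt\zeta$. Hence (ii) holds for small $\zeta$. □

We now turn this cycle into a slowly contracting run that attracts its neighbours.

**Theorem 2** *Let $M\ge3$, $\gamma,\rho,\varepsilon\in(0,1)$ and $\alpha_{\max}\ge2$. There are $\eta>0$ and $\sigma_0>0$, depending only on $M$, $\gamma$ and $\varepsilon$, with the following property. Let $\mu\ge0$ and $\alpha_{\min}>0$ satisfy $\sigma=\max\{\mu,\alpha_{\min}\}\le\sigma_0$. Then there is a problem (1) on $\mathbb R^4$ such that*

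- *$f$ is quadratic, and its Hessian has extreme eigenvalues $\mu$ and $L\in[1,1+\varepsilon]$;*
- *$h$ is finite and $\eta$-strongly convex;*
- *for every $x^1$ in a nonempty open set, Algorithm 1 takes $\lambda_k=1$ for all $k$, and*

$$\liminf_{k\to\infty}r_k^{1/k}\ge\theta:=1-(1+\varepsilon)\frac{\gamma\sigma}{M}.$$

*Proof* *The sequence.* Take the points of Lemma 2. Define $\Lambda>0$ by $\Lambda^2=1-(1+\frac\varepsilon2)\gamma\sigma$. For small $\sigma$ we have $\Lambda^2>\theta^M$. Put

$$x^{j+iM}=\Lambda^iU^iv_j\qquad(1\le j\le M,\ i\in\mathbb Z).$$

Let $f(x)=\frac12\langle x,Hx\rangle$ with $H=\mu I+(L-\mu)\Pi$, where $L$ is determined by $\mathcal R_H(x^1-x^0)=1$. As $\sigma\to0$, $L$ tends to $L_0=1/a_1$. Hence $1\le L\le1+\varepsilon$ for small $\sigma$, and the upper safeguard plays no role.

The numbers $\alpha_k=\max\{\alpha_{\min},\mathcal R_H(x^k-x^{k-1})\}$ have period $M$. They satisfy $\alpha_1=1$ and $\alpha_M=\sigma$, and $\alpha_k\to L_0a_k$ as $\sigma\to0$.

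Fix $\eta>0$ so small that the pairs $(v_j,L_0w_j-\eta v_j)$, $1\le j\le2M$, are separated. Define

$$W^{k+1}=(\alpha_kI-H)x^k-(\alpha_k+\eta)x^{k+1}.$$

Then $(x^k,W^k)\to(v_k,L_0w_k-\eta v_k)$ as $\sigma\to0$. For small $\sigma$, the pairs $(x^k,W^k)$, $1\le k\le2M$, are therefore separated. Also $W^{k+M}=\Lambda UW^k$.

*The regularizer.* Put $c_k=\langle W^k,x^k\rangle^{1/2}$ and $\hat x^k=x^k/c_k$, so that $\hat x^{k+M}=U\hat x^k$. Let $V$ consist of $\hat x^1,\dots,\hat x^{2M}$ and the vertices of a cube $[-c,c]^4$. If $c>0$ is small, separation and the scaling relations give, for every $k$,

$$\langle W^k,\hat x^k\rangle=c_k>\langle W^k,v\rangle\qquad(v\in V\setminus\{\hat x^k\}).\tag{15}$$

Let $N(x)=\min\{t\ge0:x\in t\operatorname{conv}V\}$, and set

$$h(x)=\frac\eta2\|x\|^2+\frac12N(x)^2.$$

The function $h$ is finite and $\eta$-strongly convex. Both $f$ and $h$ are invariant under $U$ and positively homogeneous of degree two. In particular, $x^*=0$ and $\phi^*=0$.

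Suppose that $\hat x\in V$ and $\langle w,\hat x\rangle=t=\max_{v\in V}\langle w,v\rangle>0$. Then $\langle w,z\rangle\le tN(z)$ for all $z$, so $N(\hat x)=1$. Moreover,

$$\tfrac12N(z)^2\ge tN(z)-\tfrac12t^2\ge\tfrac12t^2+\langle w,z-t\hat x\rangle.$$

Thus $w$ is a subgradient of $\frac12N^2$ at $t\hat x$.

For $(x,\alpha)$ near $(x^k,\alpha_k)$, consider

$$t=\frac{\langle(\alpha I-H)x,\hat x^{k+1}\rangle}{1+(\alpha+\eta)\|\hat x^{k+1}\|^2},\qquad w=(\alpha I-H)x-(\alpha+\eta)t\hat x^{k+1}.$$

We always have $\langle w,\hat x^{k+1}\rangle=t$. At $(x^k,\alpha_k)$ we have $t=c_{k+1}$ and $w=W^{k+1}$. By (15) and continuity, $t=\max_{v\in V}\langle w,v\rangle>0$ nearby. Hence (3) gives

$$p_\alpha(x)=t\,\hat x^{k+1}\quad\text{for }(x,\alpha)\text{ near }(x^k,\alpha_k).\tag{16}$$

In particular, $p_{\alpha_k}(x^k)=x^{k+1}$.

*Acceptance.* Since $N(x^k)=c_k$, we have $\phi(x^k)=\frac12\langle Hx^k+\eta x^k+W^k,x^k\rangle$. This tends to $L_0E_k$ as $\sigma\to0$. We claim that for small $\sigma$,

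$$\phi(x^{j+1})+\frac\gamma2\alpha_j\|x^{j+1}-x^j\|^2<\phi(x^1)\qquad(1\le j\le M).\tag{17}$$

For $j<M$, this follows from the first part of Lemma 2(iii). For $j=M$, use $\phi(x^{M+1})=\Lambda^2\phi(x^1)$ and $\alpha_M=\sigma$. The inequality becomes

$$\tfrac12\|x^{M+1}-x^M\|^2<(1+\tfrac\varepsilon2)\phi(x^1),$$

which follows from the second part of Lemma 2(iii) and $L_0\ge1$. The point $x^1$ is in the window at iterations $1,\dots,M$, so these unit steps satisfy (4). This completes the choice of $\sigma_0$.

*Attraction.* Fix the problem. Take $M$ unit steps from a pair $(\tilde x^1,\tilde\alpha_1)$ with $\|\tilde x^1-x^1\|\le\delta$ and $|\tilde\alpha_1-1|\le\delta$, where $\delta$ is small. By (16), the resulting points and BB values differ from $x^j$ and $\alpha_j$ by $O(\delta)$. Moreover, $\tilde x^j$ is a positive multiple of $x^j$ for $2\le j\le M+1$.

Since $\Pi(x^M-x^{M-1})=0$, we have $\tilde\alpha_M=\sigma+O(\delta^2)$. By homogeneity, $\tilde\alpha_{M+1}$ equals the BB value produced by one step from $(x^M,\tilde\alpha_M)$. Therefore

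$$\tilde\alpha_{M+1}=1+O(\delta^2),\qquad \tilde x^{M+1}=\tilde\Lambda Ux^1,\qquad \tilde\Lambda=\Lambda+O(\delta).$$

Choose $\delta$ so small that all these runs satisfy (17), together with

$$|\tilde\alpha_{M+1}-1|\le\delta,\qquad \tilde\Lambda^2\ge\theta^M,\qquad \phi(\tilde x^j)\ge\tfrac12\phi(x^j)\quad(1\le j\le M).$$

The next $M$ steps are the image under $\tilde\Lambda U$ of the $M$ steps from $(x^1,\tilde\alpha_{M+1})$. That pair again lies in the chosen neighbourhood. By induction, every unit step is accepted, and $r_k\ge C\theta^k$ for some $C>0$. Taking $\tilde\alpha_1=1$ proves the theorem for all starting points within $\delta$ of $x^1$. □

Fix $M$, $\gamma$ and $\rho$. Let $\Theta(\kappa)$ be the supremum of the root factor over all problems (1) with $\mu>0$ and $L/\mu\le\kappa$, all starting points, and all safeguards with $\alpha_{\min}\le\mu$ and $L\le\alpha_{\max}$.

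**Corollary 1** *If $M\ge3$ and $\gamma\le\rho$, then*

$$\lim_{\kappa\to\infty}\kappa\,\big(1-\Theta(\kappa)\big)=\frac\gamma M.$$

*Proof* Theorem 1 gives $\Theta(\kappa)\le(1-\gamma/\kappa)^{1/M}\le1-\gamma/(M\kappa)$. For large $\kappa$, Theorem 2 with $\mu=\alpha_{\min}=(1+\varepsilon)/\kappa$ gives $\Theta(\kappa)\ge1-(1+\varepsilon)^2\gamma/(M\kappa)$. Let $\kappa\to\infty$ and then $\varepsilon\to0$. □

*Remark 2* Take $\mu=0$ in Theorem 2 and let $\alpha_{\min}\to0$. The ratio $L/\eta$ stays bounded, but the root factor tends to one. For $M\ge3$, the factor in [9, Theorem 3] therefore cannot be made independent of $\alpha_{\min}$, whatever constant is allowed in front of it. On the same problems, the iteration $x\mapsto p_L(x)$ multiplies the distance to $x^*$ by at most $L/(L+\eta)$ at each step.

## 4 Group-separable regularizers

The regularizer in Theorem 2 was built for the purpose. We now obtain the same leading constant, when $5$ divides $M$, for the model (2), which is among the test problems of [9].

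Let $f$ be quadratic with Hessian $H$, and suppose that $h$ is twice continuously differentiable near the segment from $x$ to $x+d=p_\alpha(x)$. Let $B$ be the mean of $\nabla^2h$ on this segment, and let $g=\nabla\phi(x)$. By (3), a unit step without safeguards acts on the *state* $(\alpha,g)$ as

$$d=-(\alpha I+B)^{-1}g,\qquad g^+=(H-\alpha I)d=g+(H+B)d,\qquad \alpha^+=\mathcal R_H(d).\tag{18}$$

We first study (18) on $\mathbb R^3=\mathbb R\times\mathbb R^2$ with the constant matrices

$$H=\mu I+\begin{pmatrix}0&0\\0&I_2+\mu J\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\mu\beta(I-\bar x\bar x^T),$$

where $\beta>0$ and $\bar x=(\sin\vartheta,\cos\vartheta,0)$ with $0<\vartheta<\pi/2$. The eigenvalues of $H$ are $\mu$, $1$ and $1+2\mu$. The matrix $B$ is the Hessian of $\mu\beta\|\cdot\|$ at $\bar x$.

Index an orbit of (18) by $(\alpha_j,g_j,d_j)$, $j\ge0$. Let $e_j=\frac12\langle g_j,(H+B)^{-1}g_j\rangle$ be the error of the quadratic model. For $\xi\in\mathbb R^3$ near $0$ and $t\ne0$, define the state

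$$S(\xi,t)=\big(\mu(1+\xi_1),\ -t\mu(1,\xi_2,\xi_3)\big).$$

We call $\xi$ its shape and $t$ its amplitude. Multiplying the amplitude by a constant multiplies all later $g_j$ and $d_j$ by that constant and leaves the $\alpha_j$ unchanged.

**Lemma 3** *Let $m\ge1$ be an integer and $\gamma,\varepsilon\in(0,1)$. There is an angle $\vartheta$ such that, for every sufficiently small $\mu>0$, one can choose $\beta$ and $\xi^*$ with the following properties.*

(i) *For $\xi$ near $\xi^*$, five steps of (18) take $S(\xi,t)$ to $S(F(\xi),\Gamma(\xi)t)$. The maps $F$ and $\Gamma$ are smooth, $F(\xi^*)=\xi^*$, and $\|F'(\xi^*)\|<1/2$.*

(ii) *$\Gamma(\xi^*)^{2m}=1-(1+\frac\varepsilon2)\gamma\mu$.*

(iii) *The orbit of $S(\xi^*,1)$ satisfies $2/3<\alpha_1<1$, $e_j>0$ for all $j$, and*

$$e_{j+1}+\frac\gamma2\alpha_j\|d_j\|^2<e_1\qquad(j=1,2,3,4,5m).\tag{19}$$

*Proof* Let $C=I+\beta(I-\bar x\bar x^T)$, so that $C^{-1}=(I+\beta\bar x\bar x^T)/(1+\beta)$. The first step from $S(\xi,1)$ is

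$$d_0=(\xi_1I+C)^{-1}(1,\xi_2,\xi_3)=:(y,z)\in\mathbb R\times\mathbb R^2.$$

It does not depend on $\mu$. Put

$$\omega=\frac{y^2}{\|z\|^2},\qquad \nu=\mathcal R_J(z),\qquad \ell=1-C_{11}y.$$

At $\xi=0$ we have

$$y=\frac{1+\beta\sin^2\vartheta}{1+\beta},\qquad z=\Big(\frac{\beta\sin\vartheta\cos\vartheta}{1+\beta},0\Big),\qquad \nu=0,\qquad \ell=-\frac{\beta^2\sin^2\vartheta\cos^2\vartheta}{1+\beta}.$$

There is a unique $\beta_0>0$ at which $\ell=-1$, and $\partial\ell/\partial\beta\ne0$ there. As $\vartheta\to0$, we have $\beta_0\to\infty$ and $\beta_0\sin^2\vartheta\to1$. The corresponding value of $\omega$, namely $\omega_0=(1+\beta_0\sin^2\vartheta)^2/(1+\beta_0)$, thus tends to zero. Fix $\vartheta$ so that

$$\omega_0<\varepsilon/2,\qquad \omega_0^2+\gamma(1+\omega_0)<1.\tag{20}$$

In the following calculation, $O(\mu^i)$ means $\mu^i$ times a function of $(\xi,\beta,\mu)$ that is smooth near $(0,\beta_0,0)$. Near that point, $\omega$, $\ell$, $z$ and $(J-\nu I)z$ are all nonzero. From (18) we obtain successively

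$$\begin{aligned}
\alpha_1&=(1+\omega)^{-1}+O(\mu), & g_1&=(0,z)+O(\mu), & d_1&=(0,-(1+\omega)z)+O(\mu),\\
\alpha_2&=1+\mu(1+\nu)+O(\mu^2), & g_2&=(0,-\omega z)+O(\mu), & d_2&=(0,\omega z)+O(\mu),\\
\alpha_3&=1+\mu(1+\nu)+O(\mu^2).
\end{aligned}$$

For $\alpha_2$ and $\alpha_3$, we used the fact that the first entries of $d_1$ and $d_2$ enter the Rayleigh quotients only through their squares.

The last two entries of $g_3=(H-\alpha_2I)d_2$ are $\mu\omega(J-\nu I)z+O(\mu^2)$. For its first entry, use $g_3=g_0+(H+B)(d_0+d_1+d_2)$. The first row of $H+B$ is that of $\mu C$, and $d_0+d_1+d_2=(y,0)+O(\mu)$. Therefore

$$g_3=\mu\big(-\ell,\ \omega(J-\nu I)z\big)+O(\mu^2),\qquad d_3=-g_3+O(\mu^2).$$

It follows that $\alpha_4=a+O(\mu)$, where

$$a=\frac{\omega^2\|(J-\nu I)z\|^2}{\ell^2+\omega^2\|(J-\nu I)z\|^2}>0.$$

The lower block of $H-\alpha_3I$ is $O(\mu)$, and so

$$\begin{aligned}
g_4&=\mu(-\ell,0)+O(\mu^2), & d_4&=\mu(\ell/a,0)+O(\mu^2),\\
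\alpha_5&=\mu+O(\mu^2), & g_5&=\mu(-\ell,0)+O(\mu^2).
\end{aligned}$$

Thus $(\alpha_5,g_5)=S(F,\Gamma)$ with $F=O(\mu)$ and $\Gamma=\ell+O(\mu)$. In particular, $\partial F/\partial\xi=O(\mu)$.

Consider the equations

$$\xi-F=0,\qquad \Gamma+\big(1-(1+\tfrac\varepsilon2)\gamma\mu\big)^{1/(2m)}=0.$$

They hold at $(\xi,\beta,\mu)=(0,\beta_0,0)$. Their Jacobian in $(\xi,\beta)$ at that point is block triangular, with diagonal blocks $I$ and $\partial\ell/\partial\beta\ne0$. The implicit function theorem gives a solution $(\xi^*,\beta)$ that tends to $(0,\beta_0)$ as $\mu\to0$. This proves (i) and (ii). Since $\Gamma\ne0$, no $g_j$ vanishes, and hence $e_j>0$. Also $\alpha_1\to(1+\omega_0)^{-1}\in(2/3,1)$.

It remains to prove (19). With $D=\operatorname{diag}(\mu^{-1/2},1,1)$, we have $D(H+B)D\to\operatorname{diag}(C_{11},1,1)$. The first entry of $Dg_j$ tends to zero for $1\le j\le5$. The formulas above now give $e_1\to\frac12\|z\|^2$ and

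$$\frac{(e_2,e_3,e_4,e_5)}{e_1}\to(\omega_0^2,0,0,0),\qquad \Big(\frac{\alpha_j\|d_j\|^2}{2e_1}\Big)_{j=1}^4\to(1+\omega_0,\omega_0^2,0,0).$$

By (20), inequality (19) holds for $j\le4$ when $\mu$ is small. For $j=5m$, its left-hand side equals

$$\Gamma(\xi^*)^{2m}\Big(e_1+\frac\gamma2\alpha_0\|d_0\|^2\Big)=e_1\Big(1-\gamma\mu\big(\tfrac\varepsilon2-\omega_0\big)+o(\mu)\Big).$$

This is less than $e_1$ for small $\mu$, again by (20). □

We apply the lemma to (2) with $A\in\mathbb R^{4\times4}$ and the two groups $(x_1,x_2,x_3)$ and $x_4$. The second group vanishes after one step. Its purpose is to make $\phi(x^1)$ large enough for the first $M$ steps to be accepted.

**Theorem 3** *Let $M\ge5$, $m=\lfloor M/5\rfloor$ and $\gamma,\rho,\varepsilon\in(0,1)$. For every sufficiently large $\kappa$, there is an open set $\mathcal O$ of data $(A,b,\tau,x^1)$ for this problem, containing a point at which $A^TA$ has condition number $\kappa$, with the following property. If $\alpha_{\min}\le1/\kappa$ and $\alpha_{\max}\ge2$, then for all data in $\mathcal O$ the safeguards of Algorithm 1 are never active, $\lambda_k=1$ for all $k$, and*

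$$\liminf_{k\to\infty}r_k^{1/k}\ge\theta:=1-(1+\varepsilon)\frac{\gamma}{5m\kappa}.$$

*Proof* Apply Lemma 3 with $\mu=1/(\kappa-2)$. For large $\kappa$, part (ii) gives

$$\theta^5<\Gamma(\xi^*)^2<1.\tag{21}$$

We first consider unit steps without safeguards, started with the value $\alpha_1$ of Lemma 3(iii). The problem is rescaled at the end.

*The data.* Choose $A$ with $A^TA=\operatorname{diag}(H,1)$, which has condition number $\kappa$. Put $\tau=\mu\beta$ and $x^*=(\bar x,0)$, and determine $b$ from $A^T(b-Ax^*)=\tau x^*$. Then $x^*$ is the minimizer and $\partial_4f(x^*)=0$. We call these the nominal data.

For nearby data, all BB values lie in $[\mu/2,2]$, and the minimizer $\tilde x$ is near $x^*$ by strong convexity. The fourth entry of $p_\alpha(x)$ vanishes whenever $|\alpha x_4-\partial_4f(x)|\le\tau$. This holds for all $\alpha\in[\mu/2,2]$ when $x$ is near $x^*$. In particular, $\tilde x_4=0$. Nonexpansiveness of the proximal map gives

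$$\|p_\alpha(x)-\tilde x\|\le(1+\|A\|^2/\alpha)\|x-\tilde x\|.$$

On the hyperplane $x_4=0$, let $g$ be the gradient of $\phi$ in the first three variables. By strong convexity, a point with small $g$ is near $\tilde x$. Any fixed number of unit steps from such a point therefore stays in the hyperplane and near $\tilde x$. These steps obey (18) with $H$ and $B$ replaced by nearby matrices, and their errors differ from $\frac12\langle g,(H+B)^{-1}g\rangle$ by factors near one. All these discrepancies tend to zero uniformly as the data tend to the nominal data and the initial $g$ tends to zero.

*An invariant set of states.* By Lemma 3(i), $F$ maps every sufficiently small closed ball $\mathcal B$ centred at $\xi^*$ into its interior. Choose $\mathcal B$ so small that (19) and (21) hold for all model orbits starting with shape in $\mathcal B$.

These are finitely many strict conditions on a compact set of shapes, and they do not depend on the amplitude. They therefore survive the discrepancies just described. Precisely, there are $\delta>0$, $c>0$ and a neighbourhood of the nominal data for which the following holds. Suppose that $x^k$ lies in the hyperplane and has state $S(\xi,t)$ with $\xi\in\mathcal B$ and $0<|t|<\delta$. Then

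(a) $x^{k+5}$ has state $S(\xi',t')$ with $\xi'\in\mathcal B$ and $\theta^5t^2\le t'^2\le t^2$;

(b) $r_{k+j+1}+\frac\gamma2\alpha_{k+j}\|d^{k+j}\|^2<r_{k+1}$ for $j=1,2,3,4,5m$;

(c) $r_{k+j}\ge ct^2$ for $0\le j\le4$.

*The starting point.* For the nominal data and small $t>0$, take

$$x^1=\big(\bar x+t(H+B)^{-1}g_1,\ t^{3/2}\big),$$

where $g_1$ belongs to the model orbit of $S(\xi^*,1)$. The fourth coordinate is zero from $x^2$ on, and it contributes only $o(t)$ to $d^1$. Hence, as $t\to0$, for each fixed $k$ we have $d^k/t\to(d_k,0)$, and $\alpha_k$ tends to its model value. For $k\ge2$, the gradient at $x^k$ divided by $t$ tends to $g_k$, and $r_k/t^2\to e_k$. On the other hand, $r_1\ge\tau t^{3/2}$.

Fix $t$ so small that

$$r_{k+1}+\frac\gamma2\alpha_k\|d^k\|^2<r_1\qquad(1\le k\le M),\tag{22}$$

and that the state at $x^5$ has shape in the interior of $\mathcal B$ and nonzero amplitude of modulus less than $\delta$. By continuity of finitely many proximal steps, the same holds for all $(A,b,\tau,x^1)$ in an open neighbourhood.

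For these data, (a) shows that (a)–(c) apply at $k=5,10,15,\dots$. We check that every unit step satisfies (4).

- For $k\le M$, use (22), since $x^1$ is in the window.
- For $k=5i+j>M$ with $1\le j\le4$, use (b) at $5i$. The point $x^{5i+1}$ is in the window.
- For $k=5i>M$, we have $i-m\ge1$. Use (b) at $5(i-m)$ with $j=5m$. The point $x^{k+1-5m}$ is in the window because $5m\le M$.

By (a) and (c), $r_k\ge c'\theta^k$ for some $c'>0$.

*Scaling.* Finally, divide $f$ and $h$ by $\alpha_1$. This preserves the form (2), the iterates, the test (4) and the openness of the set of data, and the initial BB value becomes $1$. Since $2/3<\alpha_1<1$, the nominal spectrum of $A^TA$ now lies in $(1/\kappa,2)$ for large $\kappa$. Shrink the open set so that this remains true throughout it. The safeguards are then inactive, and the sequence is the one generated by Algorithm 1. □

## 5 Conclusion

For $M\ge3$, $\gamma\le\rho$ and inactive safeguards, the worst-case root factor of the method of Huang and Liu is $1-(1+o(1))\gamma/(M\kappa)$. To leading order, the BB stepsize thus guarantees no more than the minimal decrease that the line search enforces once per window. When $M$ is a multiple of five, this already happens on open sets of group lasso problems in four variables. When $f$ is only convex and $M\ge3$, the dependence on the lower safeguard cannot be removed.

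These are asymptotic worst-case results. We have not estimated $\eta$ and $\sigma_0$ in Theorem 2, the threshold for $\kappa$ in Theorem 3, or the sizes of the open sets. The sharp constant remains open for $M\le2$ and for $\gamma>\rho$. For the group lasso it also remains open when $5$ does not divide $M$.
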